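# Slow Convergence of Mixed Decomposition on a Fixed Linear Program

Claude

*Autonomous unpublished manuscript*

### —Lower Bounds for a Network of Process Models—

**Abstract**

Price-directive and resource-directive decomposition solve a linear program in finitely many iterations. The mixed methods of Ahn and Rhee, which give each subdivision prices for its inputs and quotas for its outputs, give up this guarantee. This paper measures what is lost. For every large $m$ we construct one rational linear program with at most $m$ linking constraints, and one finite starting pool of proposals, on which their two-master method needs $\Omega(\varepsilon^{-cm^{1/3}})$ iterations to reach accuracy $\varepsilon$. The prices and quotas are uniquely determined at every iteration. Conversely, on any fixed program, a run with bounded prices and quotas and basic subproblem solutions needs $O(\varepsilon^{-C\sqrt m})$ iterations. Here $c$ and $C$ are positive absolute constants. A small example also shows that their single-master method can stop at a nonoptimal solution.

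## 1. Introduction

A block angular linear program can be coordinated by prices, as in Dantzig and Wolfe [4], or by quotas, as in ten Kate [7]. Both procedures are finite, since their proposals come from finite sets of extreme points and rays. Mixed procedures use both kinds of signal. Kronsjö [9] connected a primal and a dual master through common subproblems. Ahn and Rhee [1] treated a network of process models in which each subdivision buys at given prices and produces to a given quota. They proposed a method with two masters and another with a single hybrid master, and stated a convergence theorem for each.

Ahn and Rhee observed that the usual finiteness argument fails for their methods, because a subproblem's feasible set moves with its quota. They gave no rate. One might still expect finite or geometric convergence on each fixed program, with constants depending on the data.

The related lower bounds known to us do not exclude this. Those of Klein and Young [8] for price-directive algorithms, and of Ouyang and Xu [11] for first-order saddle point methods, use instances that change with the required accuracy. Nemirovski's example for Kelley's method [10, Section 3.3] is not polyhedral, and its bound is logarithmic in $1/\varepsilon$, though exponential in the dimension.

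We show that the expectation is wrong. On a fixed linear program with a suitable finite starting pool, the error of the two-master method can decay more slowly than any prescribed negative power of the iteration count. No choice among tied prices or quotas is involved.

Following [1], the problem is

$$(P)\qquad \min\sum_{j=1}^N c_jx_j\quad\text{s.t.}\quad \sum_jA_{ij}x_j\le b_i\ \ (\text{all }i),\qquad T_jx_j=t_j,\ \ x_j\ge0\ \ (\text{all }j).$$

The $i$-th block of linking rows balances the outputs of subdivision $i$. It is empty if that subdivision supplies no other. Let $m$ be the total number of linking rows and $v^*$ the optimal value. Given a *signal* $(q,p)$, subdivision $j$ solves

$$(PRS)\qquad \min\Big(c_j+\sum_{i\ne j}p_iA_{ij}\Big)x_j\quad\text{s.t.}\quad A_{jj}x_j\le q_j,\quad T_jx_j=t_j,\quad x_j\ge0 .$$

Thus $-q_j$ is its required output. Its *response* is an optimal solution $\bar x_j$ with optimal multipliers $\bar p_j\ge0$ and $\bar\tau_j$. The reduced costs are

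$$d_j=c_j+\sum_{i\ne j}p_iA_{ij}+\bar p_jA_{jj}-\bar\tau_jT_j\ge0 .$$

Section 2 proves the lower bound, which is the main result. Section 3 bounds the exponent from above. Section 4 gives the example for the single master.

## 2. Lower Bound for the Method with Two Master Problems

Let $s$ index the stored responses of a subdivision, and let $p^s$ be the prices that elicited response $s$. The primal master $(PM)$ restricts each $x_j$ to the convex hull of the $\bar x_j^s$. Its dual is

$$\phi=\max_{p\ge0}\Big\{\sum_j\min_s\Big(c_j+\sum_ip_iA_{ij}\Big)\bar x_j^s-pb\Big\}.\tag{1}$$

The dual master $(DM)$ restricts each $(p_j,\tau_j)$ in the dual of $(P)$ in the same way. Put $q_j(x)=b_j-\sum_{i\ne j}A_{ji}x_i$. The dual of $(DM)$, called $(DDM)$ in [1], is

$$\begin{aligned}\psi&=\min_{x\ge0}\sum_j\max_s\big\{c_jx_j+\bar\tau_j^s(t_j-T_jx_j)+\bar p_j^s(A_{jj}x_j-q_j(x))\big\}\\&=\min_{x\ge0}\sum_j\max_s\Big\{\bar\tau_j^st_j-\bar p_j^sq_j(x)-\sum_{i\ne j}p_i^sA_{ij}x_j+d_j^sx_j\Big\}.\end{aligned}\tag{2}$$

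Always $\psi\le v^*\le\phi$.

**Algorithm** (Section 2 of [1])

*Step 0.* Store a *starting pool*: for each subdivision, finitely many responses to trial signals.

*Step 1 (iteration $k\ge1$).* Solve both masters, with values $\phi^k$ and $\psi^k$. Stop if these agree. Otherwise take a maximizer $p^k$ of (1), and put $q^k=q(x)$ for a minimizer $x$ of (2).

*Step 2.* Store the responses to $(q^k,p^k)$. Stop if none is new, and otherwise return to Step 1.

Step 0 in [1] stores only one response per subdivision. This may leave the masters infeasible, and the convergence proof there assumes enough proposals for feasibility. We therefore allow any finite pool.

Our construction has three stages. Lemmas 1 and 2 produce a sequence in which every point beats all earlier points, under a skew form, by a slowly decreasing margin. Finite chains of this kind define the "range of skill" of a game [5, 13]. Lemma 3 forces a cutting-plane process to follow the sequence. Lemma 4 and Theorem 1 make both masters carry out that process.

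The first lemma is the known low-rank approximation of the triangular matrix (see [2]).

**Lemma 1.** For $D\ge2$ there are $r=O(\log^3D)$, vectors $e_0,\dots,e_{D-1}\in\mathbb Q^r$ and a rational skew bilinear form $\omega$ with $\frac12\le\omega(e_i,e_j)\le\frac32$ for $i<j$.

*Proof.* Write the indices with $\ell=\lceil\log_2D\rceil$ bits. Let $f_i$ be the indicator vector of the strings $y$ such that $y0$ is a prefix of $i$. Define $g_i$ likewise with $y1$. Their squared norms are at most $\ell$, and $\langle f_i,g_j\rangle$ is $1$ for $i<j$ and $0$ otherwise.

By the Johnson–Lindenstrauss lemma [6], a linear map into dimension $O(\ell^2\log D)$ preserves all $\|f_i\pm g_j\|^2$ within a factor $1\pm1/(8\ell)$. It changes each $\langle f_i,g_j\rangle$ by at most $1/8$. Round the images to rational vectors $\tilde f_i,\tilde g_i$, keeping the errors below $1/4$. Take $e_i=(\tilde f_i,\tilde g_i)$ and $\omega((f,g),(f',g'))=\langle f,g'\rangle-\langle g,f'\rangle$. ///

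Fix an integer $H\ge2$, and apply Lemma 1 with $D=2H+2$.

**Lemma 2.** There is a bounded sequence $\xi^0,\xi^1,\dots$ of rational vectors of dimension $O(r)$, whose coordinates include $u^k\in\mathbb Q^r$ and scalars $h_k,\gamma_k$, with these properties.

1) The sequence $\gamma_k$ is nonincreasing, and $\gamma_k\ge2^{-20}(k+1)^{-20/\log_2H}$.

2) For $s<k$, $\ \omega(u^s,u^k)+h_s-h_k\ge\gamma_s/4$.

3) There are a finite rational set $V$ in dimension $O(r)$, a rational bilinear form $\Psi$, and a rational bilinear map $\Phi$ with $O(r)$ monomials in total, such that for $k\ge1$ the form $\Psi(\cdot,\xi^{k-1})$ has a unique minimizer $v^k$ on $V$, and $\xi^k=\Phi(v^k,\xi^{k-1})$.

*Proof.* Use the alphabet $\{0,\dots,2H+1\}$ and write $*$ for $2H+1$. For $n\ge1$, the words of *stage* $n$ are $*^nya$, where $y$ consists of at most $n$ letters from $\{1,3,\dots,2H-1\}$ and $a$ is an even letter. No such word is a prefix of another. List them lexicographically as $w^0,w^1,\dots$. The stages are finite and appear in increasing order.

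Put $\rho=1/32$. For any word $w$ define

$$R(w)=\rho^{|w|},\qquad u(w)=\sum_i\rho^{i-1}e_{w_i},\qquad h(w)=\sum_{i<j}\rho^{i+j-2}\omega(e_{w_i},e_{w_j}).$$

Define also $S(\emptyset)=\frac12$ and $S(wa)=Da+S(w)/D$, so that $0<S<D^2$. For a word of stage $n$ put $\gamma=\rho^{4n}$. Let

$$\xi^k=(1,\ R,\ R^2,\ u,\ Ru,\ h,\ S,\ \gamma)\quad\text{evaluated at }w^k .$$

This sequence is bounded. Stage $n$ has at least $H^n$ words, so $k+1\ge H^{n-1}$ when $w^k$ is in stage $n$. This gives 1).

For 2), put $\Omega(w,w')=\omega(u(w),u(w'))+h(w)-h(w')$. Concatenation obeys

$$\begin{aligned}u(wy)&=u(w)+R(w)u(y),\\ h(wy)&=h(w)+R(w)\,\omega(u(w),u(y))+R(w)^2h(y).\end{aligned}\tag{3}$$

These are the product and dilation rules of the Heisenberg group. They give $\Omega(wy,wy')=R(w)^2\Omega(y,y')$.

Suppose that $y$ begins with a smaller letter than $y'$. The term of $\Omega(y,y')$ pairing the two first letters is at least $\frac12$. The weights of all other terms sum to at most $2((1-\rho)^{-2}-1)$. Hence

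$$\Omega(y,y')\ge\tfrac12-3\big((1-\rho)^{-2}-1\big)>\tfrac14 .$$

A word of stage $n$ shares a prefix of length at most $2n$ with any later word. This proves 2).

For 3), the successor of $*^nya$ is obtained as follows.

| Case | Operation |
|---|---|
| $a<2H$ and $y$ has fewer than $n$ letters | replace $a$ by the two letters $a+1,\ 0$ |
| $a<2H$ and $y$ has $n$ letters | replace $a$ by $a+2$ |
| $a=2H$, preceded by $a'\ne *$ | replace $a'a$ by the letter $a'+1$ |
| $a=2H$, preceded by $*$ | replace $a$ by the two letters $*,\ 0$ |

Since $S(wa'a)=Da+a'+S(w)/D^2$, the number $S$ is not an integer, and $\lfloor S\rfloor$ determines the last two letters. The number $2R^2-\gamma$ is positive if $|y|<n$ and negative if $|y|=n$. So the operation is determined by the unique minimizer of

$$i^2+i-2iS-\sigma(2R^2-\gamma)\qquad\text{over } i\in\{0,\dots,D^2-1\},\ \sigma=\pm1.\tag{4}$$

By (3), replacing one given suffix by another acts as

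$$R\mapsto\lambda R,\qquad R^2\mapsto\lambda^2R^2,\qquad u\mapsto u+Re,\qquad Ru\mapsto\lambda(Ru)+R^2(\lambda e),$$
$$h\mapsto h+\omega(Ru,e)+\kappa_1R^2,\qquad S\mapsto\kappa_2S+\kappa_3,\qquad\gamma\mapsto\kappa_4\gamma .$$

The rational scalars $\lambda,\kappa_i$ and the rational vector $e$ depend only on the operation. For each pair $(i,\sigma)$, put into $V$ the vector

$$(1,\ i,\ i^2,\ \sigma,\ \lambda,\ \lambda^2,\ e,\ \lambda e,\ \omega(\cdot,e),\ \kappa_1,\dots,\kappa_4),$$

using zero coefficients if no operation applies. Then (4) is a bilinear form $\Psi(v,\xi)$, and the displayed updates form $\Phi(v,\xi)$. ///

**Lemma 3.** There are a bounded rational sequence $z^0,z^1,\dots$ in dimension $O(r)$ with first coordinate $z_0^k=1$, rational bilinear forms $B_j$, and finite sets $\Gamma_j$ of rational linear forms $(j=1,\dots,J)$, with these properties.

1) The form $\sum_jB_j$ is skew.

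2) If $\mathcal E_j$ is the span of $\Gamma_j$ and all the forms $B_j(\cdot,z')$, then $\sum_j\dim\mathcal E_j=O(r)$.

3) For $k\ge1$, the function
$$F_k(z)=\sum_j\max\big(\{\ell(z):\ell\in\Gamma_j\}\cup\{B_j(z,z^s):0\le s<k\}\big)$$
has $z^k$ as its unique minimizer on $\{z_0\le1\}$, and $F_k(z^k)\le-\gamma_{k-1}$.

*Proof.* Write $z=(z_0,\mu,v,\xi,\hat\xi)$, and let primes denote coordinates of $z'$. Choose any $v^0\in V$, and put

$$\mu_k=2^{-k},\qquad z^k=(1,\ \mu_k,\ v^k,\ \xi^k,\ \mu_k\xi^k).$$

Let $Q_i(z,z')$ run through the components of

$$\mu'\xi-\Phi(v,\hat\xi')\qquad\text{and}\qquad2z_0'\hat\xi-\mu'\xi .$$

When $v=v^k$, the equations $Q_i(z,z^{k-1})=0$ say exactly that $\xi=\xi^k$ and $\hat\xi=\mu_k\xi^k$.

By boundedness, a small rational $\delta>0$ satisfies

$$\delta|Q_i(z^k,z^s)|\le\mu_s/4,\qquad\delta|\Psi(v^k,\hat\xi^s)|\le\mu_s/4\qquad(s<k),\tag{5}$$

and makes every $\delta\Psi(\cdot,\hat\xi^s)$ Lipschitz with constant $\frac12$ in the maximum norm. Define the skew form $\Omega(z',z)=\omega(u',u)+h'z_0-hz_0'$. The terms of $F_k$ are as follows.

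| Term | $B_j(z,z')$ | $\Gamma_j$ |
|---|---|---|
| clock | $\mu z_0'-z_0\mu'$ | $\{-\mu\}$ |
| equation, for each $i$ and sign | $\pm\delta Q_i(z,z')-z_0\mu'/2$ | $\{-\mu\}$ |
| choice | $\delta\Psi(v,\hat\xi')-z_0\mu'$ | empty |
| distance | $0$ | forms whose maximum at $z_0=1$ is $\operatorname{dist}_\infty(v,\operatorname{conv}V)$ |
| gap | $-z_0\gamma'$ | empty |
| balance | $-\Lambda\,\Omega(z',z)$ minus all the other $B_j$ | $\{0\}$ |

Property 1) is immediate. The $Q_i$ have $O(r)$ monomials in total, and there are only five terms other than the equations. This gives 2).

For $s<k$, Lemma 2 and (5) bound the balance form at $(z^k,z^s)$ from above by

$$-\Lambda\gamma_s/4+\gamma_s+C_0\mu_s ,$$

where $C_0$ is independent of $k$ and $s$. Since $\mu_s/\gamma_s$ is bounded, we can fix a rational $\Lambda$ for which all these values are negative.

Let $\underline F_k\le F_k$ be obtained by deleting all cuts $B_j(\cdot,z^s)$ with $s<k-1$, and also the last balance cut. On $z_0=1$ its terms behave as follows.

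- The clock equals $-\mu_k+|\mu-\mu_k|$.
- Each pair of equation terms is at least $-2\mu_k$. At $\mu=\mu_k$ it equals $-2\mu_k+\delta|Q_i(z,z^{k-1})|$.
- The sum of the choice and distance terms is uniquely minimized in $v$ at $v^k$, and is negative there.
- The gap term is $-\gamma_{k-1}$, and the balance term is $0$.

Hence $z^k$ is the unique minimizer of $\underline F_k$ on $z_0=1$, with value at most $-\gamma_{k-1}$.

The deleted cuts do not raise the value at $z^k$. The balance cuts are negative there. For $s\le k-2$, the clock and equation cuts are at most $-\mu_k$, since $\mu_s\ge4\mu_k$. An old choice cut is at most $-\frac34\mu_s\le-\frac32\mu_{k-1}$, while the latest is at least $-\frac54\mu_{k-1}$. An old gap cut is $-\gamma_s\le-\gamma_{k-1}$.

So $z^k$ uniquely minimizes $F_k$ on $z_0=1$. Since $F_k$ is positively homogeneous and this minimum is negative, all points with $0<z_0<1$ are strictly worse. Convexity extends uniqueness to the whole halfspace. ///

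Let the rows of a rational matrix $E_j$ be a basis of $\mathcal E_j$, except that $E_j=I$ for the balance term. Write $B_j(z,z')=\langle E_jz,G_jz'\rangle$. Identify each form $\langle E_jz,a\rangle$ in $\Gamma_j$ with the vector $a$. Stacking gives matrices $E,G$ with $d=O(r)$ rows, where $E$ is injective and $E^TG$ is skew. For $\beta=(\beta_j)\in\mathbb R^d$ put

$$\Gamma_j^k=\Gamma_j\cup\{G_jz^s:0\le s<k\},\qquad f_k(\beta)=\sum_j\max_{a\in\Gamma_j^k}\langle\beta_j,a\rangle .$$

Then $f_k(Ez)=F_k(z)$, and the $f_k$ have a common Lipschitz constant.

We next build a cost function that presents the same problem to both masters. A star denotes the convex conjugate.

**Lemma 4.** There is a polyhedral convex function $\mathcal C:\mathbb R^d\times\mathbb R^d\to[0,\infty]$ with $\mathcal C(0,0)=0$, representable by a rational linear program with $O(d)$ variables and constraints, such that:

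1) $\mathcal C^*(-\beta,-\alpha)=\mathcal C(\alpha,\beta)$;

2) for $k\ge1$, $\ \mathcal C(\alpha,\beta)+f_k(\beta)$ has the unique minimizer $(Gz^k,Ez^k)$, at which $\mathcal C=0$.

*Proof.* Let $L=(E^TE)^{-1}E^T$. Then $\Pi=EL$ is the orthogonal projection onto the range of $E$. The matrix

$$W=GL-L^TG^T+L^TG^TEL$$

is skew and satisfies $WE=G$. Change coordinates by

$$\eta=\alpha-W\beta,\qquad\zeta=\Pi\beta+(I-\Pi)\eta,\qquad\chi=\Pi\eta+(I-\Pi)\beta .$$

The map $(\alpha,\beta)\mapsto(\zeta,\chi)$ is invertible, and

$$\langle\alpha,\beta'\rangle+\langle\beta,\alpha'\rangle=\langle\zeta,\chi'\rangle+\langle\chi,\zeta'\rangle.\tag{6}$$

Choose an integer $M$ greater than all $\|z^k\|_\infty$ and greater than twice the $\ell_1$ Lipschitz constant of every $f_k$. Put

$$Z=\{z:|z_0|\le1,\ \|z\|_\infty\le M\},\qquad K=\operatorname{conv}\big(EZ\cup M(I-\Pi)[-1,1]^d\big).$$

The polytope $K$ is symmetric and has $0$ in its interior. Let $\sigma_K$ be its support function. Define

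$$\mathcal C(\alpha,\beta)=\begin{cases}\sigma_K(\chi)&\text{if }\zeta\in K,\\+\infty&\text{otherwise.}\end{cases}$$

The set $K$ consists of the points $Ez+M(I-\Pi)y$ with $z\in(1-\lambda)Z$, $\|y\|_\infty\le\lambda$ and $0\le\lambda\le1$. This description and its linear programming dual represent $\mathcal C$ with the stated size.

The indicator and support functions of $K$ are conjugate to each other. Together with (6) and $K=-K$, this gives 1).

For 2), let $\zeta\in K$ be represented as above. Then $\Pi\beta=Ez$ and $(I-\Pi)\eta=M(I-\Pi)y$. Since $\sigma_K(\chi)\ge M\|(I-\Pi)\beta\|_1$,

$$\mathcal C(\alpha,\beta)+f_k(\beta)\ \ge\ \tfrac12\sigma_K(\chi)+F_k(z)\ \ge\ F_k(z^k).$$

Equality forces $\chi=0$ and $z=z^k$. As $z_0^k=1$, it also forces $\lambda=0$ and $y=0$. Hence $\eta=0$, $\beta=Ez^k$ and $\alpha=Gz^k$. This point attains the bound. ///

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For every sufficiently large $m$ there are a rational instance of $(P)$ and a finite rational starting pool such that:

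1) the network is acyclic, with at most $m$ linking rows and $O(m)$ variables and constraints;

2) all masters and subproblems in the run have optimal solutions, and the signals are bounded and uniquely determined, whichever optimal responses the subdivisions return;

3) the algorithm never stops, and for every $k\ge1$,
$$\phi^k-v^*=v^*-\psi^k\ \ge\ 2^{-20}\,k^{-1/(cm^{1/3})}.$$

In particular, neither master is within $\varepsilon$ of $v^*$ before iteration $(2^{20}\varepsilon)^{-cm^{1/3}}$.

*Proof.* **The network.** There are $J$ suppliers, one hub and $J$ customers. Flows may be read as deviations from a base plan. They are unrestricted in sign, each being a difference of two nonnegative variables. Let $p^\circ$ denote a vector, of the appropriate length, whose entries all equal a large integer fixed below.

- Supplier $j$ produces any vector $\alpha_j$, at cost $\langle p^\circ,\alpha_j\rangle$.
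- The hub buys $\alpha$ and produces $\beta$, at cost $\mathcal C(\alpha,\beta)+\langle p^\circ,\beta-\alpha\rangle$.
- Customer $j$ buys $\beta_j$, at cost $-\langle p^\circ,\beta_j\rangle$, under the local constraint $\beta_j=0$.

The $2d$ linking rows say that purchases do not exceed production. Total cost is $\mathcal C$ plus the value of the surplus at prices $p^\circ$, so $v^*=0$. Write the prices of the suppliers' products as $p^\circ+\beta'$, and those of the hub's products as $p^\circ-\alpha'$.

**The masters.** A supplier produces exactly its required output and reports the multiplier $p^\circ$. Its term in (2) is $\langle p^\circ,\alpha_j\rangle$, where $\alpha_j$ is the hub's purchase. A customer buys zero, and its cuts in (2) are $\langle\alpha_j'^{\,s}-p^\circ,\beta_j\rangle$.

A response of the hub gives a point $(\alpha^s,\beta^s)$ and the subgradient

$$g^s=(-\beta'^{\,s},\ \bar p^s-p^\circ)\in\partial\mathcal C(\alpha^s,\beta^s).$$

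By strong duality $\bar\tau^st=-\mathcal C^*(g^s)$. Apart from the reduced-cost term, the hub's cut in (2) is therefore

$$\langle g^s,(\alpha,\beta)\rangle-\mathcal C^*(g^s)+\langle p^\circ,\beta-\alpha\rangle .$$

Purchases are free variables, so their reduced costs are zero. All other variables enter (2) only through nonnegative reduced costs, and can be set to zero. The terms in $p^\circ$ cancel in the sum.

Suppose that at iteration $k$ the stored outputs of supplier $j$ form $\Gamma_j^k$, and so do the stored vectors $\alpha_j'$ of customer $j$. Then (2) and (1) become

$$\psi^k=\min_{\alpha,\beta}\{\mathcal C_D(\alpha,\beta)+f_k(\beta)\},\qquad-\phi^k=\min_{\alpha',\beta'}\{\mathcal C_P(\alpha',\beta')+f_k(\beta')\},\tag{7}$$

where the second minimum is restricted to nonnegative prices. Each of $\mathcal C_D,\mathcal C_P$ is a maximum of functions $\langle g,\cdot\rangle-\mathcal C^*(g)$. For $\mathcal C_D$ the slopes are the $g^s$. For $\mathcal C_P$ they are the vectors $-(\beta^s,\alpha^s)$. Indeed, the hub's term in (1) is

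$$\min_s\{\mathcal C(\alpha^s,\beta^s)+\langle\beta',\alpha^s\rangle+\langle\alpha',\beta^s\rangle\},$$

and Lemma 4(1) applies.

**The starting pool.** Give supplier $j$ the trial output requirements $a\in\Gamma_j^1$. Give customer $j$ the trial prices $p^\circ-a$ for $a\in\Gamma_j^1$.

Choose a rational symmetric cube whose interior contains all subgradients of all the functions $(\alpha,\beta)\mapsto f_k(\beta)$. Let $\mathcal G$ be the finite set of points under the vertices of the epigraph of $\mathcal C^*$ restricted to this cube. A polyhedral convex function has subgradients throughout its domain. So finitely many rational pairs $((\alpha,\beta),g)$ with $g\in\partial\mathcal C(\alpha,\beta)$ suffice to put $\mathcal G$ among the slopes of both $\mathcal C_D$ and $\mathcal C_P$.

Write $g=(g_\alpha,g_\beta)$. Such a pair comes from a response of the hub to the output requirement $\beta$ and input prices $p^\circ-g_\alpha$, with multiplier $p^\circ+g_\beta$. Store these responses. Choose $p^\circ$ so that all trial prices and multipliers, and all the vectors $p^\circ+Ez^k$ and $p^\circ-Gz^k$, are positive.

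**The run.** Whatever further responses of the hub are stored, $\mathcal C_D^*=\mathcal C_P^*=\mathcal C^*$ on the cube. A point $w=(\alpha,\beta)$ minimizes $\mathcal C_D+f_k$ if and only if $w\in\partial\mathcal C_D^*(g)$ for some $g\in-\partial f_k(w)$. Such a $g$ is interior to the cube, so $\partial\mathcal C_D^*(g)=\partial\mathcal C^*(g)$. Therefore $\mathcal C_D+f_k$ and $\mathcal C+f_k$ have the same minimizers. Their values there agree, since

$$\mathcal C_D(w)=\langle g,w\rangle-\mathcal C^*(g)=\mathcal C(w).$$

The same holds for $\mathcal C_P$.

By Lemma 4, both problems in (7) have the unique solution $(Gz^k,Ez^k)$ and the value $F_k(z^k)$. The corresponding prices are positive. Supplier $j$ and customer $j$ now each add $G_jz^k$ to their lists. Thus the supposition made before (7) holds at every iteration, by induction.

The hub's subproblem is feasible at $(Gz^k,Ez^k)$. Its objective is

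$$\big[\mathcal C(\alpha,\beta)+\langle\beta',\alpha\rangle+\langle\alpha',\beta\rangle\big]+\langle p^\circ-\alpha',\beta\rangle .$$

The bracket is at least $-\mathcal C(\alpha',\beta')=0$, and the last term is bounded below on $\beta\ge Ez^k$. So this subproblem has an optimal solution.

We conclude that

$$\phi^k=-\psi^k=-F_k(z^k)\ge\gamma_{k-1}\ge2^{-20}k^{-20/\log_2H}.$$

The gap is never zero, and the supplier for the clock term makes a new proposal at every iteration. Hence the algorithm never stops. Finally $2d=O(\log^3H)$, so we can take $\log_2H$ of order $m^{1/3}$ with $2d\le m$. ///

**Remarks**

1. The convergence theorem for two masters in [1] cannot be strengthened to finite or geometric convergence from every feasible finite pool. Nor can it be strengthened to a rate $O(k^{-a})$ with a universal $a>0$, even if the constant depends on the instance and the pool.

2. The pool may be very large as a function of $m$. Like the instance, however, it is chosen once and serves for all $\varepsilon$. Pure price or quota decomposition solves the same instance in finitely many iterations.

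## 3. Upper Bound for the Method with Two Master Problems

A packing argument in the space of signals would give an exponent linear in $m$. On a fixed linear program the exponent is smaller. The following lemma is proved in the Appendix.

**Lemma 5.** Let $0<\varepsilon\le1$. A skew matrix of rank at most $n$, with all entries above the diagonal in $[\varepsilon,1]$, has at most $(2/\varepsilon)^{C_1\sqrt n}$ rows, where $C_1$ is an absolute constant.

**Theorem 2.** Consider a run in which all masters and subproblems have optimal solutions and the signals are bounded. Suppose each response in Step 2 consists of the primal and dual solutions of an optimal basis. Then for $0<\varepsilon\le1$, at most $C'\varepsilon^{-C\sqrt m}$ iterations have $\phi^k-\psi^k\ge\varepsilon$. Here $C$ is absolute, and $C'$ depends only on the instance and the bound on the signals.

*Proof.* Classify these iterations by the tuple of bases returned. The number of classes is bounded in terms of the instance. Fix one class.

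Let $V_j(q,p)$ be the objective value of the basic solution of $(PRS)$ for the chosen basis, whether or not that solution is feasible. It is affine in each of $q$ and $p$. Put

$$U(q,p)=\sum_jV_j(q,p)+p(q-b).$$

Let $k<l$ belong to the class. Keep only response $k$ in (1) at iteration $l$. Since $A_{jj}\bar x_j^k\le q_j^k$ and $p^l\ge0$, this gives $\phi^l\le U(q^k,p^l)$.

Do the same in (2), and discard $d_j^kx_j\ge0$. Since $\bar\tau_j^kt_j-\bar p_j^kq_j^l=V_j(q^l,p^k)$, this gives $\psi^l\ge U(q^l,p^k)$. Hence

$$a_{kl}=U(q^k,p^l)-U(q^l,p^k)\ge\varepsilon\qquad(k<l).$$

The matrix $(a_{kl})$ is skew and has rank at most $2m+2$. Its entries are bounded in terms of the instance and the signal bound. Rescale it and apply Lemma 5. ///

The run of Theorem 1 satisfies these hypotheses when basic responses are chosen. The worst exponent over such runs therefore lies between $cm^{1/3}$ and $Cm^{1/2}$.

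## 4. Illustrative Example: Failure of the Single Master Problem

The hybrid master of [1] restricts each $x_j$ to the convex hull of its proposals and solves

$$(HM)\qquad\min\ \sum_jc_jx_j+\sum_j\max_s\bar p_j^s(A_{jj}x_j-q_j)\quad\text{s.t.}\quad\sum_{i\ne j}A_{ji}x_i+q_j\le b_j\ \ (\text{all }j).$$

It sends out an optimal $q$ and the multipliers $p$ of these rows. The printed formulation mixes two sign conventions for outputs. We use the signs given by its derivation from $(DDM)$, which also reproduce the first value, 168.056, in Table 1 of [1].

Theorem 3 of [1] asserts that this method converges whenever $(P)$ has a finite optimum. Consider

$$\min\ x_1+10x_2-2y\quad\text{s.t.}\quad y\le x_1+x_2,\quad0\le x_1\le4,\quad x_2\ge0,\quad1\le y\le6.\tag{8}$$

Subdivision 1 produces $s=x_1+x_2$, and subdivision 2 buys $y$. The unique optimum has $s=y=4$ and $v^*=-4$.

**Theorem 3.** Start the single-master method on (8) with any required output $s_0\in(1,4)$ and any price in $[0,2)$. From iteration 3 onward, its solution has $s=y=s_0$ and value $-s_0>v^*$, however ties are resolved.

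*Proof.* Let $Q$ denote the required output, and put $\kappa=(24-s_0)/(6-s_0)$. Then $2<\kappa<10$. Table 1 gives the run.

**Table 1. Iterations of the single-master method**

| Iteration | Master value | $Q$ | $p$ | Subdivision 1: $(s,\bar p)$ | Subdivision 2: $y$ |
|---|---|---|---|---|---|
| 0 | | $s_0$ | in $[0,2)$ | $(s_0,1)$ | $6$ |
| 1 | $-6$ | $6$ | $1$ | $(6,10)$ | $6$ |
| 2 | $12$ | $6$ | in $[\kappa,10]$ | $(6,10)$ | $1$ |
| 3 | $-s_0$ | $s_0$ | $2$ | $(s_0,1)$ | in $[1,6]$ |

At iteration 1 the master minimizes $s_0-12+(Q-s_0)$ over $Q\ge6$. Afterwards it minimizes

$$s_0+\kappa(s-s_0)-2y+\max\{Q-s,\ 10(Q-s)\}$$

over $s_0\le s\le6$ and $Q\ge y$. At iteration 2 only $y=6$ is available, which gives $s=Q=6$ and $p\in[\kappa,10]$.

At iteration 3, $y$ ranges over $[1,6]$. Rewrite the objective as

$$-s_0+(\kappa-2)(s-s_0)+2(Q-y)+\max\{s-Q,\ 8(Q-s)\}.$$

Its unique minimizer is $s=Q=y=s_0$. Since $y$ is interior, $p=2$. Subdivision 1 repeats its first response, and every response of subdivision 2 lies in the existing convex hull. So the master never changes again. If subdivision 2 returns a basic solution, the algorithm stops. ///

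The price 2 supports the master's approximation of the producer's cost at $s_0$, although the true marginal cost there is 1. The producer is controlled only by a quota, so it is never asked to act on this difference.

## 5. Conclusion

With two masters and a suitable finite starting pool, mixed decomposition can need $\varepsilon^{-\Omega(m^{1/3})}$ iterations on one fixed linear program, with every signal uniquely determined. With bounded signals and basic responses, it needs at most $\varepsilon^{-O(\sqrt m)}$, up to a constant depending on the instance and the signal bound. With the single hybrid master, convergence can fail for two subdivisions and one product.

We have not determined the exact exponent between these bounds. Nor have we shown that the lower bound persists under a prescribed procedure for generating the starting pool.

## Appendix

We prove Lemma 5. The halving step adapts the density decrement of Sudakov and Tomon [12]. We use two classical inequalities.

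- *Hilbert's inequality:* the matrix with entries $1/(l-k)$ off the diagonal and zeros on it has operator norm at most $\pi$.
- *Grothendieck's inequality:* for vectors of norm at most one, $\sum b_{kl}\langle u_k,v_l\rangle\le2\max\sum b_{kl}f_kg_l$, where the maximum is over signs $f_k,g_l$.

For an index set $X$, let $\sigma(X)^2$ be the mean of $a_{kl}^2$ over $X\times X$. In the first two steps, assume that $|X|=2^h$ and that $a_{kl}=\langle u_k,v_l\rangle$ on $X$, with all norms at most one.

*Step 1. If $s\ge1$ is an integer and $h\ge2s$, there are disjoint $L,R\subset X$ of size $2^{h-2s}$ such that the mean square on $L\times R$ is at most $150/s^2$.*

Number $X$ consecutively. Skewness and Hilbert's inequality give

$$\sum_{k<l}\frac{a_{kl}}{l-k}\le\frac{\pi|X|}{2}.$$

For each dyadic interval $I$ in the first $s$ levels, consider the rectangle formed by its left and right halves. These rectangles are disjoint, and one with mean $\bar a$ contributes at least $|I|\bar a/4$ to the sum. So some rectangle, of side at least $2^{h-s}$, has mean at most $2\pi/s$.

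On a rectangle with even sides, let $b_{kl}$ be $a_{kl}$ minus its mean. Let $\Delta$ be the largest decrease in the mean obtainable by keeping half the rows and half the columns. Then

$$\mathbb E[b_{kl}(1+f_k)(1+g_l)]\ge-\Delta$$

for balanced sign vectors $f,g$. By convexity it holds for all mean-zero $f,g$ with entries in $[-1,1]$. Changing signs and averaging shows that $|\mathbb E\,bf|$, $|\mathbb E\,bg|$ and $|\mathbb E\,bfg|$ are at most $\Delta$.

Any sign vector is its mean plus twice such a mean-zero vector. So $|\mathbb E\,bfg|\le8\Delta$ for all sign vectors. By Grothendieck's inequality, the variance on the rectangle satisfies

$$\mathbb E[b_{kl}\langle u_k,v_l\rangle]\le16\Delta .$$

Halve the chosen rectangle optimally $s$ times. Its mean stays nonnegative, so at some step $\Delta\le2\pi/s^2$. At that step the mean square is at most $(4\pi^2+32\pi)/s^2<150/s^2$. Partitioning both sides and averaging gives the stated size.

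*Step 2. For every integer $1\le t\le h$, there is $Y\subset X$ with $|Y|=2^{h-t}$ and $\sigma(Y)\le500/t$.*

Use induction on $t$, for all $X$ at once. The claim is trivial if $t\le500$ or $t=h$. Otherwise put $s=\lfloor t/10\rfloor\ge t/11$, and take $L,R$ from Step 1.

Apply the induction hypothesis with $t-2s\ge4t/5$. Every half of $L$ contains a set of size $2^{h-t-1}$ with $\sigma\le625/t$. Extract disjoint such sets until half of $L$ is covered, and do the same in $R$. Between some extracted pair, the mean square is at most $600/s^2\le72600/t^2$. Their union $Y$ satisfies

$$\sigma(Y)^2\le\frac{625^2+72600}{2t^2}<\frac{500^2}{t^2}.$$

*Step 3. Use of the rank.*

Let $X$ be any index set of size $2^h$. Its submatrix has trace norm at most $\sqrt n\,\sigma(X)|X|$. The singular value decomposition gives $a_{kl}=\langle u_k,v_l\rangle$, where the mean of $\|u_k\|^2+\|v_k\|^2$ is at most $2\sqrt n\,\sigma(X)$. On some half of $X$, this quantity is at most $4\sqrt n\,\sigma(X)$.

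Rescale on that half, and apply Step 2 with $t=\lceil4000\sqrt n\rceil$. If $h\ge t+1$, we obtain $Y\subset X$ with

$$|Y|=2^{-t-1}|X|,\qquad\sigma(Y)\le\sigma(X)/2 .$$

Start with a set containing at least half of all indices, whose size is a power of two. Initially $\sigma\le1$, while every set with at least two elements has $\sigma\ge\varepsilon/2$. So at most $\log_2(2/\varepsilon)$ reductions can leave two or more elements. The logarithm of the number of rows is therefore $O(\sqrt n\log(2/\varepsilon))$. ///
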